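# Optimal Confidence Regions for Treatment Effects on Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical confidence regions for a treatment effect can fail when treatments are assigned by a contextual bandit algorithm. Adaptive weighting restores validity but loses precision. How much of this loss is necessary? We answer this question exactly for two actions, a linear treatment effect and a nonparametric baseline. Suppose action selection probabilities are clipped to $[\epsilon,1-\epsilon]$, and let $q=\epsilon(1-\epsilon)$. Among all confidence regions that are valid uniformly over such algorithms, the smallest worst-case inflation of the classical variance is
$$\tfrac12+\tfrac12\sqrt{(1-q)/(3q)}.$$
This is of order $\epsilon^{-1/2}$, whereas centering each action at its selection probability costs order $\epsilon^{-1}$. We attain the bound with new adaptive weights. We also find the exact constant when only the time-averaged probabilities are constrained, which allows deterministic algorithms. The optimal weights for that problem come from an exactly i.i.d. instrument, which gives finite-sample exact confidence regions under every algorithm. Finally, for generalized linear models with any action space, we show that adaptive weighting matches the mean precision of every uniformly asymptotically normal estimator on every policy sequence.

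## 1 Introduction

Contextual bandit algorithms personalize interventions in mobile health, education and advertising. When an experiment ends, investigators use its data to ask whether the intervention worked and for whom. They often ask this about outcomes other than the reward, and they rarely have a correct parametric model for the outcome under no treatment.

Zhang, Janson and Murphy (2021), hereafter ZJM, showed that M-estimators with square-root importance weights give uniformly valid confidence regions on such data. Their work leaves three questions about precision. First, their region for a treatment effect is a projection of a region for all parameters, so it grows with the dimension of the baseline model. Second, they ask how to choose the weights, but have no benchmark for what any valid method could achieve. Third, they require bounded importance ratios in every round.

In this work we resolve all three for experiments with two actions and a linear treatment effect. **We compute the exact worst-case cost of adaptivity and give an estimator that pays no more.** The lower bound covers every confidence region that is valid across algorithms, including conservative ones. The estimator needs no projection and no rate of convergence for the baseline, and one version needs no clipping.

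## 2 Problem Formulation

We observe contexts $X_t$, actions $A_t\in\{0,1\}$ and outcomes $Y_t=Y_t(A_t)$ for $t=1,\dots,T$, where $T$ is deterministic. The vector $(X_t,Y_t(0),Y_t(1))$ has law $\mathcal P\in\mathbf P$ and is independent of the history $\mathcal H_{t-1}$. The history may contain other outcomes, such as rewards, and the algorithm's private randomness. The algorithm chooses a policy $\pi_t(\cdot)$ from $\mathcal H_{t-1}$ and then draws $A_t\sim\mathrm{Bernoulli}(\pi_t(X_t))$ with fresh randomness.

The *log* consists of the data and the realized functions $\pi_1,\dots,\pi_T$. A confidence region is a possibly randomized function of the log. It is not told what the algorithm would have done on other data.

Our target is $\theta^*\in\mathbb R^d$ in the model
$$Y_t(a)=\mu(X_t)+a\,f(X_t)^\top\theta^*+e_t(a),\tag{1}$$
where $f$ is known and the baseline $\mu$ is unknown. Write $\bar\pi(x)=\frac1T\sum_t\pi_t(x)$. For fixed $\epsilon\in(0,\frac12)$ we study two classes of algorithms:

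- **Clipping:** $\pi_t(x)\in[\epsilon,1-\epsilon]$ for all $t$ and $x$.
- **Average overlap:** $\bar\pi(x)\in[\epsilon,1-\epsilon]$ for all $x$.

A region $C_T$ is *uniformly valid* for a class if
$$\liminf_{T\to\infty}\ \inf_{\mathcal P\in\mathbf P}\ \inf_{\text{algorithms}}\ \mathbb P(\theta^*\in C_T)\ge1-\alpha .$$
Unless stated otherwise, limits and $o_p$ terms are uniform over environments and algorithms.

Had the policies been fixed in advance, the classical estimator under noise variance $\sigma^2$ would have asymptotic covariance $\sigma^2J_T^{-1}/T$ (Robinson, 1988; Li and Owen, 2023), where
$$J_T=\int\bar\pi(x)\{1-\bar\pi(x)\}f(x)f(x)^\top d\mathcal P(x).$$
We say that $C_T$ has *inflation at most $\Lambda$* if, for every $\eta>0$, with probability tending to one it lies in a translate of
$$\{u:\ T\,u^\top J_Tu\le(\Lambda+\eta)\,\sigma^2\chi^2_{d,1-\alpha}\}.$$
For $d=1$, the interval is then asymptotically at most $\sqrt\Lambda$ times as long as the classical one.

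## 3 Optimal Adaptive Weights

Let $q=\epsilon(1-\epsilon)$ and $D=1-2\epsilon$. Define
$$\Lambda_{\rm clip}=\frac12+\frac12\sqrt{\frac{1-q}{3q}},\qquad \Lambda_{\rm avg}=1-\epsilon+\sqrt{\frac{1-2\epsilon^3}{6\epsilon}},$$
together with $\omega_{\rm clip}=q(2-1/\Lambda_{\rm clip})$ and $\omega_{\rm avg}=\epsilon-q/\Lambda_{\rm avg}$. We drop the subscripts in statements that apply to both classes.

**Weights under clipping.** Let $p_s=(\pi_s-\epsilon)/D$. To compute the weight of round $t$, evaluate every policy at $X_t$. Draw $B_t\in\{0,1\}$ so that it equals $A_t$ with probability $(1-\epsilon)p_t/\pi_t$ if $A_t=1$, and with probability $(1-\epsilon)(1-p_t)/(1-\pi_t)$ if $A_t=0$. Set
$$V_t=\begin{cases}\frac1T\big(\sum_{s<t}p_s+\frac12p_t\big),&B_t=1,\\[3pt]1-\frac1T\big(\sum_{s<t}(1-p_s)+\frac12(1-p_t)\big),&B_t=0,\end{cases}$$
$$W_t=A_t-\epsilon-DB_t+\frac{D}{\Lambda_{\rm clip}}\Big(\frac12-V_t\Big).\tag{2}$$

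**Weights under average overlap.** Let $\tau_1<\dots<\tau_T$ be the order statistics of $T$ independent uniform variables on $[0,1]$, drawn independently of the experiment, and let $\tau_0=0$. Set
$$L_t(x)=\sum_{s\le t}(\tau_s-\tau_{s-1})\pi_s(x),\qquad U_t=L_t(X_t)+(1-A_t)(1-\tau_t),$$
$$W_t=g(U_t),\qquad g(u)=\begin{cases}\frac12,&u<\epsilon,\\ (\frac12-u)/\Lambda_{\rm avg},&\epsilon\le u\le1-\epsilon,\\-\frac12,&u>1-\epsilon.\end{cases}\tag{3}$$

**The estimator.** Fix a partition of the context space into $K_T$ cells. A tilde denotes subtraction of the sample mean within the cell containing $X_t$. With $f_t=f(X_t)$ and $Z_t=A_tf_t$, define
$$H_T=\frac1T\sum_tW_tf_t\tilde Z_t^\top,\qquad\hat\theta_T=H_T^{-1}\,\frac1T\sum_tW_tf_t\tilde Y_t .$$
Let $\hat F=\frac1T\sum_tf_tf_t^\top$ and $\hat\sigma^2=\frac1T\sum_t(\tilde Y_t-\tilde Z_t^\top\hat\theta_T)^2$. Our confidence region is
$$C_T=\big\{\theta:\ T\,\|(\omega\hat\sigma^2\hat F)^{-1/2}H_T(\hat\theta_T-\theta)\|^2\le\chi^2_{d,1-\alpha}\big\}.\tag{4}$$

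### 3.1 Intuition for Two-Ended Weights

Suppose there are no contexts. Lay out a row of $T$ slots carrying fixed weights that sum to zero. When action 1 is selected, give the observation the leftmost free slot. When action 0 is selected, give it the rightmost free slot.

Each weight is known before its outcome is seen, and each slot is used exactly once. Whatever the algorithm does, the weights sum to zero, which removes the baseline. Their squares have a constant sum, which stabilizes the variance. The treated observations fill the left part of the row, so the signal depends on the final allocation and not on its timing.

The variables $V_t$ and $U_t$ apply this idea at every context at once, with probability mass in place of counts. Under clipping, $A_t$ is a latent choice $B_t$ flipped with probability $\epsilon$. The term $A_t-\epsilon-DB_t$ in (2) uses the randomization in that flip.

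### 3.2 Asymptotic Normality and Optimal Confidence Regions

**Condition 1 (Common Noise Law).** Model (1) holds, and $e_t(0)$ and $e_t(1)$ have the same conditional law given $X_t$.

**Condition 2 (Moments).** Given $X_t$, the noise has mean zero and variance $\sigma^2=\sigma^2(\mathcal P)$. Uniformly over $\mathbf P$, the functions $\mu$ and $f$ and the conditional fourth moment of the noise are bounded. Also, $\sigma^2$ and the eigenvalues of $F=\mathbb E[f_tf_t^\top]$ are uniformly bounded away from zero.

**Condition 3 (Approximable Baseline).** $K_T=o(\sqrt T)$ and $\sup_{\mathcal P}\mathbb E[\rho_T(X_t)^2]\to0$, where $\rho_T$ is $\mu$ minus its population mean within each cell.

Condition 3 requires no rate. It holds for Hölder baselines of any positive order on a cube of any dimension. The next condition is used only for the lower bound.

**Condition 4 (Many Contexts).** For every $k$, there are $d$ groups of $k$ contexts, with $f$ equal to the $i$th standard basis vector on group $i$, such that the following holds. The set $\mathbf P$ contains the environments with uniform contexts on these $dk$ points, $\mathcal N(0,1)$ noise, and $(\theta^*,\mu)$ in a neighborhood of zero. The neighborhood may depend on $k$.

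For example, Conditions 1–4 hold together when $f\equiv1$, the context law on $[0,1]$ is arbitrary, $\mu$ is 1-Lipschitz and bounded by 1, and the noise is standard normal.

**Theorem 1 (Exact Cost of Adaptivity).** *Consider either class of algorithms, with its weights and its constant $\Lambda$.*

*(i) Under Conditions 1–3,*
$$(\omega\hat\sigma^2\hat F)^{-1/2}H_T\sqrt T(\hat\theta_T-\theta^*)\xrightarrow{D}\mathcal N(0,I_d)$$
*uniformly. The region (4) is uniformly valid and has inflation at most $\Lambda$.*

*(ii) Under Condition 4, if any uniformly valid confidence region has inflation at most $\Lambda'$, then $\Lambda'\ge\Lambda$.*

The constants depend on neither $\alpha$ nor $d$.

Part (ii) follows from a bound that shows where information is lost. Split the horizon into $m$ batches, with batch $j$ starting at fraction $t_j$ of the horizon and lasting a fraction $\lambda_j>0$. Let $\nu$ be a finitely supported law for a path $(\pi_1,\dots,\pi_m)\in[0,1]^m$. For such a path write $\bar\pi=\sum_j\lambda_j\pi_j$, and let $M_j=\mathbb E_\nu[\bar\pi\mid\pi_1,\dots,\pi_j]$. Define
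$$J(\nu)=\mathbb E_\nu[\bar\pi(1-\bar\pi)],\qquad I(\nu)=J(\nu)-\sum_{j=1}^m\frac{t_j}{1-t_j}\,\mathbb E_\nu(M_j-M_{j-1})^2 .$$

**Proposition 1 (Information Bound).** *Assume Condition 4 and $I(\nu)>0$. Consider the class of algorithms that follow, in each context, some path in the support of $\nu$. If a region is uniformly valid for this class and has inflation at most $\Lambda'$, then $\Lambda'\ge J(\nu)/I(\nu)$.*

Each revision to the forecast of the final allocation thus removes information. The charge is the variance of the revision times the ratio of time elapsed to time remaining.

### 3.3 Exact Confidence Regions in Finite Samples

Let $r_t(\theta)=Y_t-A_tf_t^\top\theta$.

**Theorem 2 (Exact Instrument).** *Assume only Condition 1. For every $T$ and every algorithm, the triples $(U_t,X_t,r_t(\theta^*))$, listed in uniformly random order, are i.i.d. The first coordinate is uniform on $[0,1]$ and independent of the other two.*

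By construction, $A_t=\mathbb 1\{U_t\le L_T(X_t)\}$. So $U_t$ is a randomized instrument for the action, even if the algorithm never randomized.

To test a value $\theta$, compute any statistic of the unordered triples $(U_t,X_t,r_t(\theta))$. Recompute it $N$ times with the $U_t$ replaced by fresh uniforms, breaking ties at random. By Theorem 2, the rank of the observed statistic is uniform at $\theta=\theta^*$. Inverting the test gives coverage exactly $1-\alpha$ whenever $\alpha(N+1)$ is an integer. Validity needs no overlap, moment or smoothness assumption, and the algorithm is never rerun.

### 3.4 General Models and Action Spaces

In this subsection the action space is arbitrary and we replace model (1) with the following.

**Condition 5 (Generalized Linear Model).** Given $(x,a)$, the outcome has density $\exp\{y\eta-\psi(\eta)\}$ with respect to a fixed measure, where $\eta=\phi(x,a)^\top\theta$. The features are bounded, and $\psi$ is finite on $\mathbb R$ with $\psi''>0$. The parameter ranges over a bounded, open, convex set $\Theta$, separately from the context law. Algorithms choose policies from a countable set $\Pi$. The matrices
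$$\Sigma_{\mathcal P}(\pi)=\mathbb E_{\mathcal P,\pi}[\psi''(\phi^\top\theta)\phi\phi^\top]$$
have eigenvalues in a fixed interval $[\rho_{\min},\rho_{\max}]\subset(0,\infty)$. They can be estimated consistently, uniformly over $\pi\in\Pi$, environments and algorithms.

With finitely many contexts, plug-in estimation satisfies the last requirement.

Fix a unit vector $c$. Call an estimator $(\hat\beta,\hat s)$ *uniformly normal* if $\hat s>0$ and $\sqrt T(\hat\beta-c^\top\theta)/\hat s\to\mathcal N(0,1)$ uniformly over environments and algorithms.

Write $\boldsymbol\pi=(\pi_1,\dots,\pi_T)$. A *weighting scheme at $\mathcal P_0$* consists, for each $T$, of vectors $w_t$ depending only on $\pi_1,\dots,\pi_t$ and numbers $b(\boldsymbol\pi)>0$ such that, uniformly over $\boldsymbol\pi\in\Pi^T$,
$$\frac1T\sum_tw_t^\top\Sigma_{\mathcal P_0}(\pi_t)w_t\le1,\qquad\frac1T\sum_t\Sigma_{\mathcal P_0}(\pi_t)w_t=b(\boldsymbol\pi)\,c+o(1).\tag{5}$$

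**Theorem 3 (Completeness of Adaptive Weighting).** *Assume Condition 5 and fix $\mathcal P_0\in\mathbf P$.*

*(i) Every weighting scheme at $\mathcal P_0$ yields an adaptively weighted one-step M-estimator that is uniformly normal over all of $\mathbf P$ and satisfies $1/\hat s=b(\boldsymbol\pi)+o_p(1)$ under $\mathcal P_0$.*

*(ii) For every uniformly normal estimator, there are a weighting scheme at $\mathcal P_0$ and numbers $R_T\to\infty$ such that, uniformly over fixed sequences $\boldsymbol\pi\in\Pi^T$,*
$$\mathbb E_{\mathcal P_0,\boldsymbol\pi}[\min(1/\hat s,R_T)]\le b(\boldsymbol\pi)+o(1).$$

**Corollary 1 (Logistic and Poisson Regression).** *Assume Condition 5 with two actions, clipped policies and $\phi(x,a)=(z(x),a)$. Let $\mathcal P_0$ have zero treatment effect and conditional outcome variance $v(x)$. There is a uniformly normal estimator of the treatment effect which, under $\mathcal P_0$, satisfies*
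$$\hat s^2\le\Lambda_{\rm clip}\Big/\int v\,\bar\pi(1-\bar\pi)\,d\mathcal P_0+o_p(1).$$

ZJM also consider non-projected intervals and leave their validity open. With two actions, no contexts, unit noise variance and a uniform stabilizing policy, their sandwich formula gives
$$\hat s^2=\Big(\frac1T\sum_t\sqrt{\pi_t}\Big)^{-2}+\Big(\frac1T\sum_t\sqrt{1-\pi_t}\Big)^{-2}+o_p(1).\tag{6}$$

**Corollary 2 (Non-Projected Intervals).** *For Gaussian outcomes and any $\epsilon\in(0,\frac12)$, no estimator of the treatment effect satisfying (6) is uniformly normal over the clipped algorithms.*

## 4 Related Work

Deshpande et al. (2018), Hadad et al. (2021) and ZJM established asymptotic normality through adaptive weighting. Guo and Xu (2025) and Leiner et al. (2025, 2026) treat misspecified models and smooth functionals. The closest estimator to ours is that of Lin, Khamaru and Wainwright (2025). In model (1) it centers each action at its selection probability and standardizes it, which removes the baseline in each round separately. Our weights remove it only in the sum over rounds. Theorem 3 addresses the question of Hadad et al. about which other estimators permit normal inference.

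Li and Owen (2023) attain the pooled variance $\sigma^2J_T^{-1}$ with convergent policies and design-stage sample splitting. Shen et al. (2026) prove efficiency under directional stability, and Li and Simchi-Levi (2026) study efficiency through average propensities. Khamaru et al. (2025) and Lattimore (2023) give lower bounds, up to constants, for regression with adaptively chosen covariates. We know of no earlier exact minimax constant for either class in Theorem 1.

Nair and Janson (2023) obtain finite-sample tests by evaluating a known algorithm on resampled histories. Theorem 2 uses only the realized policies, and Theorem 1 gives a precision guarantee for the resulting instrument.

Several of our tools have precedents elsewhere. Removing a fixed effect with later observations is the idea behind forward orthogonal deviations (Arellano and Bover, 1995). Treating feedback as a nuisance in an information bound goes back to panel data (Chamberlain, 1992; Bonhomme, Dano and Graham, 2025). The clock $L_t$ is a form of point-process rescaling (Schoenberg, 1999) and of soft local time (Popov and Teixeira, 2015). Filling a row from both ends is how two stacks share an array (Knuth, 1997, §2.2.2). The proof of Theorem 3(ii) draws on the conditional error principle (Müller and Schäfer, 2001).

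## 5 Numerical Comparison

For $f\equiv1$, centering in each round has inflation $J_T/\big(\frac1T\sum_t\sqrt{\pi_t(X_t)\{1-\pi_t(X_t)\}}\big)^2$, by Theorem 1 of Lin et al. (2025). Under clipping its worst case is $1/(4q)$. This occurs when the probability is $\epsilon$ for half of the experiment and $1-\epsilon$ for the rest. The table evaluates the worst-case formulas; it does not report simulations.

| $\epsilon$ | Centering in each round | $\Lambda_{\rm clip}$ | $\Lambda_{\rm avg}$ |
|---|---|---|---|
| 0.20 | 1.56 | 1.16 | 1.71 |
| 0.10 | 2.78 | 1.42 | 2.19 |
| 0.05 | 5.26 | 1.79 | 2.78 |
| 0.01 | 25.25 | 3.39 | 5.07 |

At the 5% clipping rate used by ZJM, a valid interval needs to be at most 34% longer than the classical one. Centering in each round can make it 129% longer.

## 6 Discussion

**Scope of the lower bound.** Theorem 1(ii) concerns regions that must be valid across a class of algorithms. Its proof uses many contexts and algorithms tuned to the environment. Knowledge of the algorithm itself, or a low-dimensional baseline, may permit smaller constants.

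**Worst-case and typical precision.** Minimax weights pay part of their cost on easy designs. With $\epsilon=0.05$ and a constant probability of $0.95$, the weights (2) have inflation $1.44$, while centering in each round loses nothing. For uniformly normal estimators in generalized linear models, Theorem 3 reduces such trade-offs to the convex constraints (5).

**Open questions.** We have closed-form constants only for two actions with equal noise variances. Our weights also use auxiliary randomization, and we do not know whether it can be removed at no cost.

## References

- Arellano, M. and Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. *J. Econometrics*.
- Bonhomme, S., Dano, K. and Graham, B. (2025). Moment restrictions for nonlinear panel data models with feedback. Preprint.
- Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. *J. Bus. Econom. Statist.*
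- Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
- Guo, Y. and Xu, Z. (2025). Statistical inference for misspecified contextual bandits. arXiv:2509.06287.
- Hadad, V., Hirshberg, D., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS*.
- Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*.
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. (2025). Near-optimal inference in adaptive linear regression. *Ann. Statist.*
- Knuth, D. (1997). *The Art of Computer Programming*, Vol. 1, 3rd ed.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Leiner, J., Dunn, R. and Ramdas, A. (2025). Adaptive off-policy inference for M-estimators under model misspecification. arXiv:2509.14218.
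- Leiner, J., Bibaut, A., Kallus, N., Ramdas, A. and Khamaru, K. (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.
- Li, H. and Owen, A. (2023). Double machine learning and design in batch adaptive experiments. arXiv:2309.15297.
- Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.
- Lin, L., Khamaru, K. and Wainwright, M. (2025). Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.
- Müller, H.-H. and Schäfer, H. (2001). Adaptive group sequential designs for clinical trials. *Biometrics*.
- Nair, Y. and Janson, L. (2023). Randomization tests for adaptively collected data. arXiv:2301.05365.
- Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.*
- Robinson, P. (1988). Root-N-consistent semiparametric regression. *Econometrica*.
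- Schoenberg, F. (1999). Transforming spatial point processes into Poisson processes. *Stochastic Process. Appl.*
- Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
- van der Vaart, A. (1998). *Asymptotic Statistics*.
- Zhang, K., Janson, L. and Murphy, S. (2021). Statistical inference with M-estimators on adaptively collected data. *NeurIPS*.

# Appendix

Throughout, $C$ denotes a constant that is uniform over environments and algorithms. Auxiliary notation is local to each section.

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Chapter 3). A martingale difference array sums to an asymptotically standard normal vector if its conditional covariances sum to $I_d+o_p(1)$ and its fourth moments sum to $o(1)$. Applying it along arbitrary sequences of environments and algorithms gives uniform convergence.

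The constants satisfy $12q\Lambda_{\rm clip}(\Lambda_{\rm clip}-1)=D^2$ and $6\epsilon\Lambda_{\rm avg}^2-12q\Lambda_{\rm avg}=D^3$. Hence
$$\omega_{\rm clip}=q+\frac{D^2}{12\Lambda_{\rm clip}^2},\qquad\Lambda_{\rm clip}\,\omega_{\rm clip}=q+\frac{D^2}{6\Lambda_{\rm clip}},\tag{7}$$
$$\omega_{\rm avg}=\frac\epsilon2+\frac{D^3}{12\Lambda_{\rm avg}^2},\qquad\Lambda_{\rm avg}\,\omega_{\rm avg}=q+\frac{D^3}{6\Lambda_{\rm avg}}.\tag{8}$$
We also use the identity
$$(\epsilon+Dp)(1-\epsilon-Dp)=q+D^2p(1-p).\tag{9}$$

## A Exact Instrument: Proof of Theorem 2

Write $r_t=r_t(\theta^*)$. Given the past, $X_t=x$ and $A_t$, the law of $r_t$ depends only on $x$, by Condition 1. For a bounded measurable $h$, let $\bar h(u,x)=\mathbb E[h(u,x,r_t)\mid X_t=x]$.

For $y\in[\tau_{t-1},1]$, put $l(x,y)=L_{t-1}(x)+(y-\tau_{t-1})\pi_t(x)$ and
$$\Psi_t(y)=\int\!\!\int_{l(x,y)}^{l(x,y)+1-y}\bar h(u,x)\,du\,d\mathcal P(x).$$
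The endpoints of the inner integral move inward at speeds $\pi_t(x)$ and $1-\pi_t(x)$, and meet at $y=1$. A change of variables therefore gives $\Psi_t(y)=\int_y^1\zeta_t$, where
$$\zeta_t(y)=\int\Big[\pi_t(x)\,\bar h\big(l(x,y),x\big)+\{1-\pi_t(x)\}\,\bar h\big(l(x,y)+1-y,x\big)\Big]d\mathcal P(x).$$

Let $\mathcal G_t=\sigma(\mathcal H_t,\tau_1,\dots,\tau_t)$. By the definition of $U_t$,
$$\zeta_t(y)=\mathbb E[h(U_t,X_t,r_t)\mid\mathcal G_{t-1},\tau_t=y].$$
Given $\mathcal G_{t-1}$, the density of $\tau_t$ is $n(1-y)^{n-1}/(1-\tau_{t-1})^n$, where $n=T-t+1$. Thus
$$\mathbb E\Big[h(U_t,X_t,r_t)\Big(\frac{\Psi_t(\tau_t)}{1-\tau_t}\Big)^{n-1}\,\Big|\,\mathcal G_{t-1}\Big]=\frac{\int_{\tau_{t-1}}^1n\,\zeta_t\Psi_t^{n-1}\,dy}{(1-\tau_{t-1})^n}=\Big(\frac{\Psi_t(\tau_{t-1})}{1-\tau_{t-1}}\Big)^n .$$
Since $\Psi_t(\tau_{t-1})=\Psi_{t-1}(\tau_{t-1})$, iterating from $t=T$ down to $t=1$ gives
$$\mathbb E\prod_{t=1}^Th(U_t,X_t,r_t)=\Big(\int\!\!\int_0^1\bar h(u,x)\,du\,d\mathcal P(x)\Big)^T .$$
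Take $h=\sum_{i=1}^Ta_ih_i$ and compare the coefficients of $a_1\cdots a_T$. For a uniform random permutation $\varsigma$, this gives
$$\mathbb E\prod_ih_i(U_{\varsigma(i)},X_{\varsigma(i)},r_{\varsigma(i)})=\prod_i\int\!\!\int_0^1\bar h_i\,du\,d\mathcal P .$$
This is the claimed product law. ∎

## B Asymptotic Results: Proof of Theorem 1(i)

### B.1 Main Argument

Let $e_t=e_t(A_t)$. Let $P_i$ be the probability of cell $i$, and let $\Gamma_i$ be the sum of $W_tf_t$ over rounds in that cell. Sections B.2 and B.3 prove three facts for each choice of weights:
$$\mathbb E\|\Gamma_i\|^2\le CTP_i,\tag{10}$$
$$\frac1T\sum_tW_tA_tf_tf_t^\top=\bar H+o_p(1),\qquad\bar H:=\tfrac12(\omega F+J_T/\Lambda),\tag{11}$$
$$(\omega\sigma^2F)^{-1/2}\frac1{\sqrt T}\sum_tW_tf_t\{e_t+\rho_T(X_t)\}\xrightarrow{D}\mathcal N(0,I_d).\tag{12}$$

By (10), subtracting cell means from $Z_t$ changes the left side of (11) by at most $C\sum_i\|\Gamma_i\|/T=O_p(\sqrt{K_T/T})$. Hence $H_T=\bar H+o_p(1)$, where $\bar H\succeq\omega F/2$.

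The pairs $(X_t,e_t)$ are i.i.d. by Condition 1. Let $n_i$ be the count in cell $i$ and let $\bar e_i$ be the cell's sample mean of $e_t+\rho_T(X_t)$, set to zero for an empty cell. Since $\mathbb E[\mathbb 1\{n_i>0\}/n_i]\le2/(TP_i)$, we have $\mathbb E\bar e_i^2\le C/(TP_i)$. Now
$$H_T\sqrt T(\hat\theta_T-\theta^*)=\frac1{\sqrt T}\sum_tW_tf_t\{e_t+\rho_T(X_t)\}-\frac1{\sqrt T}\sum_i\Gamma_i\bar e_i .$$
By Cauchy–Schwarz and (10), the last term has expected norm at most $CK_T/\sqrt T\to0$. In particular, $\hat\theta_T-\theta^*=O_p(T^{-1/2})$. Therefore
$$\hat\sigma^2=\frac1T\sum_t\{e_t+\rho_T(X_t)\}^2-\frac1T\sum_in_i\bar e_i^2+o_p(1)=\sigma^2+o_p(1),$$
because the middle term has mean at most $CK_T/T$. Also $\hat F=F+o_p(1)$. Together with (12), this proves normality and validity.

For the inflation, observe that
$$\bar H(\omega F)^{-1}\bar H-J_T/\Lambda=\tfrac14(\omega F-J_T/\Lambda)(\omega F)^{-1}(\omega F-J_T/\Lambda)\succeq0 .$$
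Since $J_T\succeq qF$, it follows that $H_T^\top(\omega\hat\sigma^2\hat F)^{-1}H_T\succeq\{1-o_p(1)\}J_T/(\Lambda\sigma^2)$. ∎

### B.2 Weights under Clipping

The variable $B_t$ may be regarded as drawn in round $t$. Fix $x$, and let $\mathbb E_t$ denote expectation given the past and $X_t=x$. Under $\mathbb E_t$, $B_t\sim\mathrm{Bernoulli}(p_t)$. Given $B_t$, the variable $A_t-\epsilon-DB_t$ has mean zero and variance $q$.

Place intervals of lengths $p_t/T$ consecutively from the left of $[0,1]$, and intervals of lengths $(1-p_t)/T$ from the right. Together they tile $[0,1]$. The left ones tile $[0,\bar p]$, where $\bar p=\frac1T\sum_tp_t$. The two possible values of $V_t$ are the midpoints of the two intervals of round $t$. The midpoint rule is exact for linear functions, so
$$\frac1T\sum_t\mathbb E_t[\tfrac12-V_t]=0,\qquad\frac1T\sum_t\mathbb E_t[(\tfrac12-V_t)B_t]=\tfrac12\bar p(1-\bar p).$$
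Similarly, $\frac1T\sum_t\mathbb E_t(\frac12-V_t)^2$ lies between $(1-T^{-2})/12$ and $1/12$. Using (7) and (9), for every $x$ and every realized policy sequence,
$$\frac1T\sum_t\mathbb E_tW_t=0,\qquad\frac1T\sum_t\mathbb E_t[W_tA_t]=\frac\omega2+\frac{\bar\pi(1-\bar\pi)}{2\Lambda},\qquad\omega-T^{-2}\le\frac1T\sum_t\mathbb E_tW_t^2\le\omega.\tag{13}$$

The weights are bounded. By the first identity, the conditional means of the summands of $\Gamma_i$ add to exactly zero. So $\Gamma_i$ equals a sum of martingale differences, which gives (10). The second identity and Chebyshev's inequality for martingales give (11).

The conditional means of the summands in (12) also add to exactly zero, and each has norm at most $C(\mathbb E\rho_T^2)^{1/2}$. By the third relation and Condition 3, the average conditional covariance is $\omega\sigma^2F+o(1)$. The fourth moments are bounded, so the martingale central limit theorem gives (12).

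### B.3 Weights under Average Overlap

We have $\int_0^1g=0$, and $\int_0^1g^2=\omega$ by (8). By Theorem 2, the sums in (10) and (12) are distributed as centered i.i.d. sums. Both statements follow.

For (11), first condition on $\tau_1,\dots,\tau_T$. Chebyshev's inequality for martingales gives
$$\frac1T\sum_tW_tA_tf_tf_t^\top=\int\frac1T\sum_t\pi_t(x)g(L_t(x))\,f(x)f(x)^\top d\mathcal P(x)+O_p(T^{-1/2}).$$
Let $L_t^\circ(x)=\frac1T\sum_{s\le t}\pi_s(x)$ and $\eta(x)=\max_t|L_t(x)-L_t^\circ(x)|\le1$. Given the log, the spacings of the $\tau_t$ are normalized independent exponentials. Kolmogorov's maximal inequality then shows that $\mathbb E\eta(x)\to0$ uniformly in $x$.

The function $g$ is Lipschitz apart from two jumps. The measure placing mass $\pi_t(x)/T$ at each $L_t^\circ(x)$ gives any interval at most its length plus $1/T$. Hence
$$\Big|\frac1T\sum_t\pi_t(x)g(L_t(x))-\int_0^{\bar\pi(x)}g\Big|\le C\{\eta(x)+1/T\}.$$
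Finally, for $u\in[\epsilon,1-\epsilon]$,
$$\int_0^ug=\frac\epsilon2+\frac{u(1-u)-q}{2\Lambda}=\frac\omega2+\frac{u(1-u)}{2\Lambda}.$$
This proves (11).

## C Lower Bounds

We use three results from van der Vaart (1998).

- **Lemma 7.6.** A family with continuously differentiable root densities and finite, continuous Fisher information is differentiable in quadratic mean.
- **Lemma 25.34.** This property passes to the law of any statistic. The new score is the conditional expectation of the original score.
- **Theorem 8.11**, with an indicator loss. Suppose such a family on $\mathbb R^d$ has information matrix $I\cdot I_d$ at zero, with $I>0$. If estimators from $k$ i.i.d. observations satisfy $\liminf_k\mathbb P_{h/\sqrt k}(\|\sqrt k\hat\vartheta-h\|^2\le r)\ge1-\alpha$ for every $h$, then $r\ge\chi^2_{d,1-\alpha}/I$.

### C.1 Proof of Proposition 1

**Step 1: A variational formula.** Let $\delta_0,\dots,\delta_m$ be a $\nu$-martingale in the filtration of the path, with $\delta_0$ constant and increments $\Delta_j=\delta_j-\delta_{j-1}$. Define
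$$I_\delta=\sum_j\lambda_j\,\mathbb E_\nu\big[\pi_j(1-\pi_j)+(\pi_j-\delta_j)^2\big].$$
Since $\mathbb E[\pi_j\delta_j]=\mathbb E[\pi_j\delta_m]$, orthogonality of martingale increments gives
$$I_\delta=M_0-2M_0\delta_0+\delta_0^2+\sum_j\mathbb E\big[(1-t_j)\Delta_j^2-2\Delta_j(M_j-M_{j-1})\big].$$
This is minimized by $\delta_0=M_0$ and $\Delta_j=(M_j-M_{j-1})/(1-t_j)$. Because $J(\nu)=M_0-M_0^2-\sum_j\mathbb E(M_j-M_{j-1})^2$, we obtain
$$I(\nu)=\min_\delta I_\delta.\tag{14}$$
Fix the minimizer.

**Step 2: An experiment for one context.** Choose $C_0>0$ with $|\Delta_j|\le C_0$ for all $j$, and let $\xi(z)=\sin(2C_0z)/(2C_0)$. For a scalar $\vartheta$, first draw $u\sim\mathcal N(-\vartheta\delta_0,1)$. Then, for $j=1,\dots,m$:

1. Draw $\pi_j$ with probabilities $\nu(\pi_j\mid\pi_{<j})\{1+\Delta_j\,\xi(\vartheta R_j)\}$, where $R_j=\sum_{i<j}\sum_a(S_{ia}-n_{ia}u)-u$.
2. Set $n_{j1}=\lambda_j\pi_j$ and $n_{j0}=\lambda_j(1-\pi_j)$. Draw $S_{ja}\sim\mathcal N(n_{ja}(u+a\vartheta),n_{ja})$ independently for $a=0,1$.

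The probabilities in item 1 sum to one because $\delta$ is a martingale. The tilting factors lie in $[\frac12,\frac32]$. For $|\vartheta|\le1$, the derivative of the log density is bounded by $C(1+|u|+\sum|S_{ja}|)$, and the density has Gaussian tails. So the family is differentiable in quadratic mean.

Write $E_{ja}=S_{ja}-n_{ja}u$. Summation by parts shows that the score at zero is
$$-\delta_0u+\sum_j\Delta_jR_j+\sum_jE_{j1}=\sum_{j,a}(a-\delta_j)E_{ja}+\delta_m\Big(\sum_{j,a}E_{ja}-u\Big).\tag{15}$$

Let $Q_\vartheta$ be the law of $(\pi,S)$, with $u$ unobserved. Since $\sum n_{ja}=1$, the last bracket in (15) equals $\sum S_{ja}-2u$. At $\vartheta=0$, the conditional mean of $u$ given $(\pi,S)$ is $\frac12\sum S_{ja}$. The last term of (15) therefore has conditional mean zero.

It follows that the information of $Q_\vartheta$ at zero is at most
$$\mathbb E\sum_{j,a}n_{ja}(a-\delta_j)^2=I(\nu).$$
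By appending an independent Gaussian observation, which an estimator may ignore, we can take it to equal $I(\nu)$.

**Step 3: Embedding in a bandit.** Fix $k$, $\gamma>0$ and $\vartheta\in\mathbb R^d$, and let $N=(1+\gamma)T/(dk)$. Use the $dk$ contexts of Condition 4. For each context $x$ in group $i$, draw $u_x\sim\mathcal N(-\vartheta_i\delta_0,1)$ independently. Set $\theta^*=\vartheta/\sqrt N$ and $\mu(x)=u_x/\sqrt N$. Batch $j$ starts after round $\lceil t_jT\rceil$.

At the start of each batch, choose each context's probability by item 1, using that context's own variables and its group's parameter. For each triple $(j,x,a)$, run a new Brownian motion with drift $\mu(x)+a\theta_i^*$. Its successive unit increments are the outcomes observed at $(x,a)$ during batch $j$. Its value at time $Nn_{ja}$, divided by $\sqrt N$, is $S_{ja}$.

Given the $u_x$, this is an environment together with an algorithm in the stated class. Indeed, an algorithm built for this environment can simulate the unobserved parts of the Brownian paths at the end of each batch. Uniform validity and the inflation bound therefore apply conditionally on the $u_x$, whenever the environment lies in $\mathbf P$. For fixed $k$, this happens with probability tending to one as $T\to\infty$, uniformly over $\|\vartheta\|\le1$.

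The variables $(\pi,S)$ from all contexts form $k$ i.i.d. observations from $\bigotimes_{i\le d}Q_{\vartheta_i}$. The number of outcomes needed at $(j,x,a)$ is binomial with mean $Nn_{ja}/(1+\gamma)+O(1)$, and is zero if $n_{ja}=0$. So, with probability tending to one, no count exceeds $Nn_{ja}$.

On that event, the log can be generated from these $k$ observations by drawing contexts, actions and Brownian bridges. None of these draws requires $\vartheta$ or $u$. Choose $T=T_k$ large enough that all the exceptional probabilities vanish as $k\to\infty$.

**Step 4: Conclusion.** Under $\vartheta=h/\sqrt k$, the law of each path converges to $\nu$. The law of large numbers gives $J_T\to\{J(\nu)/d\}I_d$ in probability. Fix $\eta>0$. By the inflation bound, with probability tending to one $\sqrt{kN}\,C_T$ lies in a ball of squared radius
$$r=(1+\gamma)(\Lambda'+\eta)\chi^2_{d,1-\alpha}/J(\nu).$$
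By validity, it contains $h$ with limiting probability at least $1-\alpha$.

By Step 3, the center of this ball is, outside an event of vanishing probability, a randomized estimator based on the $k$ i.i.d. observations. Theorem 8.11 gives $r\ge\chi^2_{d,1-\alpha}/I(\nu)$. Letting $\gamma,\eta\to0$ proves the proposition. ∎

### C.2 Least Favorable Paths: Proof of Theorem 1(ii)

Fix $s\in(0,1]$ and divide $[0,1]$ into $m$ equal slots. Given bits $B_1,\dots,B_m$, step $j$ takes the leftmost free slot if $B_j=1$ and the rightmost free slot otherwise. Let $V_j$ be the midpoint of that slot, and set
$$G_0=\tfrac12,\qquad G_j=B_j-s(\tfrac12-V_j).$$

Given the past, $G_j$ has two possible values. The value for $B_j=1$ is at least $\frac12$ and is nondecreasing in $j$. The value for $B_j=0$ is at most $\frac12$ and is nonincreasing in $j$. So $G_{j-1}$ lies between them, and we can choose the conditional law of $B_j$ to make $G$ a martingale.

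Every slot is used once. Thus, with $\bar B=\frac1m\sum_jB_j$ and $v_m=(1-m^{-2})/12$,
$$\sum_j(\tfrac12-V_j)=0,\qquad\frac1m\sum_j(\tfrac12-V_j)^2=v_m,\qquad\frac1m\sum_j(\tfrac12-V_j)B_j=\tfrac12\bar B(1-\bar B).$$
The martingale property gives $\sum_j\mathbb E[G_j(\frac12-V_j)]=\mathbb E[G_m\sum_j(\frac12-V_j)]=0$. Therefore
$$\mathbb E[\bar B(1-\bar B)]=2sv_m,\qquad\frac1m\sum_j(B_j-G_j)^2=s^2v_m.\tag{16}$$

**Clipping.** Take $s=1/\Lambda_{\rm clip}$ and $m$ equal batches, with $\pi_j=\epsilon+DB_j$ and $\delta_j=\epsilon+DG_j$. By (9), (14), (16) and (7),
$$\frac{J(\nu)}{I(\nu)}\ge\frac{q+2D^2sv_m}{q+D^2s^2v_m}\longrightarrow\Lambda_{\rm clip}\qquad(m\to\infty).$$

**Average overlap.** Take $s=D/\Lambda_{\rm avg}$. Begin with a batch of length $2\epsilon$ in which $\pi=\delta=\frac12$. This batch guarantees average overlap. Follow it with $m$ equal batches in which $\pi_j=B_j$ and $\delta_j=G_j$. Then $\bar\pi=\epsilon+D\bar B$, and by (8),
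$$\frac{J(\nu)}{I(\nu)}\ge\frac{q+2D^2sv_m}{\epsilon/2+Ds^2v_m}\longrightarrow\Lambda_{\rm avg}\qquad(m\to\infty).$$

In both cases $I(\nu)>0$ by (14), so Proposition 1 completes the proof. ∎

## D General Models

Write $\phi_t=\phi(X_t,A_t)$ and $\Sigma_t=\Sigma_{\mathcal P_0}(\pi_t)$.

### D.1 Proof of Theorem 3(i)

Let $u_t=\Sigma_tw_t$, so that $\frac1T\sum_t\|u_t\|^2\le\rho_{\max}$. Replace $u_t$ by zero if $t\le T_0:=\lceil\sqrt T\rceil$ or $\|u_t\|>T^{1/4}$. This changes $\frac1T\sum_tu_t$ by $O(T^{-1/4})$.

Estimate $\Sigma_{\mathcal P}(\cdot)$ by $\hat\Sigma(\cdot)$ from the first $T_0$ rounds, truncating its eigenvalues to $[\rho_{\min},\rho_{\max}]$. Define
$$W_t=\phi_t^\top\hat\Sigma(\pi_t)^{-1}u_t,\qquad\hat v(\boldsymbol\pi)=\frac1T\sum_tu_t^\top\hat\Sigma(\pi_t)^{-1}u_t,\qquad\hat\gamma^2=\max\Big\{1,\sup_{\boldsymbol\pi'\in\Pi^T}\hat v(\boldsymbol\pi')\Big\}.$$
The variable $\hat\gamma$ is bounded and is known at time $T_0$. It tends to one under $\mathcal P_0$, by (5).

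Let $\tilde\theta$ be the unweighted maximum likelihood estimator over the closure of $\Theta$. With probability tending to one, the average log-likelihood is uniformly strongly concave. Its gradient at $\theta$ is a martingale average of order $T^{-1/2}$. Hence $\tilde\theta-\theta=O_p(T^{-1/2})$.

With an independent standard normal $N$, set $\hat s=\hat\gamma/b$ and
$$\hat\beta=c^\top\tilde\theta+\frac1b\Big[\frac1T\sum_tW_t\{Y_t-\psi'(\phi_t^\top\tilde\theta)\}+\sqrt{(\hat\gamma^2-\hat v)/T}\;N\Big].$$
Under every $\mathcal P$, Chebyshev's inequality and the consistency of $\hat\Sigma$ give
$$\frac1T\sum_tW_t\psi''(\phi_t^\top\theta)\phi_t=\frac1T\sum_t\Sigma_{\mathcal P}(\pi_t)\hat\Sigma(\pi_t)^{-1}u_t+o_p(1)=bc+o_p(1).$$
Since $\frac1T\sum_t|W_t|\le C$, a Taylor expansion yields
$$\frac{\sqrt T(\hat\beta-c^\top\theta)}{\hat s}=\frac1{\hat\gamma}\Big[\frac1{\sqrt T}\sum_tW_t\{Y_t-\psi'(\phi_t^\top\theta)\}+\sqrt{\hat\gamma^2-\hat v}\;N\Big]+o_p(1).$$
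Split $N$ into $T$ independent Gaussian increments placed after round $T$. The leading term is then the sum of a martingale difference array. Its conditional variances sum to $1+o_p(1)$, and its fourth moments sum to $O(T^{-1/2})$. ∎

### D.2 Proof of Theorem 3(ii)

Let $\Delta=\Delta_T\to0$ be a positive uniform bound on the estimator's Kolmogorov distance from normality. Set $R=\Delta^{-1/4}$ and $h=\Delta^{1/2}$. Let $\theta_0$ be the parameter of $\mathcal P_0$, and let $G$ be $\sqrt T(\hat\beta-c^\top\theta_0)/\hat s$ truncated to $[-R,R]$. Under $\mathcal P_0$ and every algorithm,
$$|\mathbb EG|\le2R\Delta,\qquad\mathbb EG^2\le1+2R^2\Delta.\tag{17}$$
Let $\ell_t=\phi_t\{Y_t-\psi'(\phi_t^\top\theta_0)\}$ and $S=T^{-1/2}\sum_t\ell_t$. Below, unmarked expectations are under $\mathcal P_0$ and a fixed $\boldsymbol\pi$, and all bounds are uniform in $\boldsymbol\pi$.

**Covariance with the score.** For a unit vector $u$, let $L_h$ be the likelihood ratio of $\theta_0+hu/\sqrt T$ to $\theta_0$. The expected absolute second derivative of $L_h$ in $h$ is at most twice the Fisher information, which is bounded. So $\mathbb E|L_h-1-hu^\top S|\le Ch^2$, and
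$$u^\top\mathbb E[GS]=\mathbb E_h[G]/h+o(1).$$
If $u\perp c$, the target is unchanged. Then $|\mathbb E_hG|\le2R\Delta$, and the right side is $o(1)$.

If $u=c$, then $G$ is the truncation of $Z+h/\hat s$, where $Z$ is within $\Delta$ of normal under the perturbed parameter. On the event $|Z|\le R-1$, it exceeds the truncation of $Z$ by at least $h\min(1/\hat s,R)$. Elsewhere it is no smaller. The total variation distance between the two parameters is $O(h)$, so
$$c^\top\mathbb E[GS]\ge\mathbb E\min(1/\hat s,R)-o(1).\tag{18}$$

**Weights that do not anticipate.** Define functions of the logged history by backward recursion under $\mathcal P_0$. Let $V_T$ be the conditional mean of $G$ given the log. Let $Q_t(\pi)$ be the mean of $V_t$ when policy $\pi$ is used in round $t$, and let $V_{t-1}=\sup_{\pi\in\Pi}Q_t(\pi)$. As $\Pi$ is countable, measurable algorithms attain $V_0$ to within any tolerance. Hence $|V_0|\le2R\Delta$ by (17).

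Along a fixed $\boldsymbol\pi$, put $D_t=V_t-Q_t(\pi_t)$, $k_t=V_{t-1}-Q_t(\pi_t)\ge0$ and $K=\sum_tk_t$. Then
$$V_T=V_0+\sum_tD_t-K .$$
The $D_t$ are martingale differences, so $\mathbb EK\le4R\Delta$. The $k_t$ are predictable, and the conditional mean of $\sum_{s\ge t}k_s$ given the first $t-1$ rounds is at most $2R$. Thus $\mathbb EK^2\le4R\,\mathbb EK=o(1)$. By (17), $\sum_t\mathbb ED_t^2\le1+o(1)$.

Define $w_t=\sqrt T\,\Sigma_t^{-1}\mathbb E[D_t\ell_t]$. It depends only on $\pi_1,\dots,\pi_t$. Projecting $D_t$ onto $\ell_t$ gives $w_t^\top\Sigma_tw_t/T\le\mathbb ED_t^2$. Orthogonality of martingale differences gives
$$\frac1T\sum_t\Sigma_tw_t=\mathbb E\Big[S\sum_tD_t\Big]=\mathbb E[GS]+o(1).$$
Rescale the $w_t$ by a common factor $1-o(1)$, and set $b=\max\{c^\top\mathbb E[GS],1/T\}$. Then (5) holds, and (18) is the claimed inequality. ∎

### D.3 Proofs of the Corollaries

**Corollary 1.** Use the weights (2), and let $\bar v=\int v\,d\mathcal P_0$. For fixed $\boldsymbol\pi$, define
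$$w_t=\Sigma_t^{-1}\mathbb E[v(X_t)W_t\phi_t]/\sqrt{\omega\bar v}.$$
Projection gives $w_t^\top\Sigma_tw_t\le\mathbb E[v(X_t)W_t^2]/(\omega\bar v)$. Let $J=\int v\,\bar\pi(1-\bar\pi)\,d\mathcal P_0$. By (13), the constraints (5) hold with
$$b=\frac{\omega\bar v+J/\Lambda_{\rm clip}}{2\sqrt{\omega\bar v}}\ge\sqrt{J/\Lambda_{\rm clip}}.$$
Apply Theorem 3(i). ∎

**Corollary 2.** Suppose such an estimator exists. Apply Theorem 3(ii) with $\phi=(1,a)$ and $\Pi=\{\epsilon,1-\epsilon\}$, and put $W_t=\phi_t^\top w_t$. By (5), the time averages of $\mathbb EW_t^2$, $\mathbb EW_t$ and $\mathbb E[W_tA_t]$ are at most $1$, $o(1)$ and $b+o(1)$ respectively.

For the constant sequence $\pi_t=\epsilon$, formula (6) forces $b\ge\sqrt q-o(1)$. Expanding the square gives
$$\frac1T\sum_t\mathbb E\{W_t-(A_t-\epsilon)/\sqrt q\}^2=o(1).$$
In particular, $\frac1T\sum_{t\le T/2}\mathbb EW_t=o(1)$.

Now switch to $\pi_t=1-\epsilon$ after round $T/2$. The earlier weights are unchanged, so the average of $\mathbb EW_t$ is $o(1)$ on each half. By Cauchy–Schwarz,
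$$b=\frac1T\sum_t\mathbb E[W_t(A_t-\pi_t)]+o(1)\le\sqrt q+o(1).$$
For this sequence, however, (6) forces $b^2\ge(1+2\sqrt q)/8-o(1)$. Since $q<\frac14$, we have $(1+2\sqrt q)/8>q$, a contradiction. ∎
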